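# On large deviations of conditional least squares estimators for subcritical affine diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how likely it is that the conditional least squares estimator of the drift of a subcritical two-factor affine diffusion, observed continuously on $[0,T]$, misses its target by a given amount. Although the process is exponentially ergodic, this probability is not exponentially small. We prove a large deviation principle with speed $\sqrt T$ for the five drift parameters jointly, compute the rate in closed form for the parameters of the square-root factor, and find the set of values outside which the decay is exponential. We also treat the intermediate scales and show that the normal approximation breaks down at errors of order $T^{-1/3}$. The Feller condition is not needed.

*Mathematics Subject Classifications:* 60F10, 60J60, 62F12.

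*Key words and phrases:* affine processes, conditional least squares estimators, large deviations, moderate deviations.

## 1 Introduction

Two-factor affine diffusions are standard models of interest rates and stochastic volatility, and they include the Cox–Ingersoll–Ross (CIR) and Heston models. They solve

$$
\begin{cases}
dY_t=(a-bY_t)\,dt+\sigma_1\sqrt{Y_t}\,dW_t,\\
dX_t=(\alpha-\beta Y_t-\gamma X_t)\,dt+\sigma_2\sqrt{Y_t}\,\bigl(\varrho\,dW_t+\sqrt{1-\varrho^2}\,dB_t\bigr)+\sigma_3\,dL_t,
\end{cases}\tag{1.1}
$$

where $\mathbf W=(W,B,L)^\top$ is a standard Wiener process. Throughout the paper the initial value $(Y_0,X_0)\in[0,\infty)\times\mathbb R$ is non-random, and the model is subcritical and non-degenerate:

$$
a,b,\gamma,\sigma_1>0,\quad \alpha,\beta\in\mathbb R,\quad \sigma_2,\sigma_3\ge0,\quad |\varrho|\le1,\quad (1-\varrho^2)\sigma_2^2+\sigma_3^2>0 .
$$

Let $\hat\theta_T=(\hat a_T,\hat b_T,\hat\alpha_T,\hat\beta_T,\hat\gamma_T)^\top$ be the conditional least squares estimator (CLSE) of $\theta=(a,b,\alpha,\beta,\gamma)^\top$ based on $(Y_t,X_t)_{t\in[0,T]}$. Its strong consistency and asymptotic normality were proved by Overbeck and Rydén [13] for the CIR process, by Barczy et al. [1] for a two-factor submodel, and by Bolyog and Pap [4] for (1.1). Ben Alaya et al. [3] allowed $X$ to be multidimensional. These results describe errors of order $T^{-1/2}$.

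Our question concerns larger errors. For example, how likely is it that $\hat b_T<0$, so that the fitted model is supercritical although the true one is ergodic? We know of no earlier answer for the CLSE, even for the CIR process alone.

For the maximum likelihood estimator the answer is known. Zani [16] and du Roy de Chaumaray [8] proved large deviation principles (LDPs) with speed $T$ in the CIR model, the latter for both drift parameters when $a>\sigma_1^2/2$. Moderate deviations in the Heston model are treated in [9]. The CLSE, however, involves $\int_0^TY_t^2\,dt$, which has no exponential moments, so the Laplace transform method of these papers is unavailable.

Functionals of this kind are known to deviate through a single high excursion. Nickelsen and Touchette [12] and Meerson [10] derived this by physical arguments for powers of the Ornstein–Uhlenbeck process and of other Gaussian processes. Smith [14] predicted a sharp transition between the Gaussian and the excursion regimes, analogous to the one proved by Nagaev [11] for independent summands. The closest rigorous work is by Bazhba et al. [2]. They used regeneration cycles to find the upper tail of $\int_0^T|U_t|^p\,dt$ for one-dimensional Langevin diffusions $U$. This covers $\int_0^TY_t^2\,dt$ when $a=\sigma_1^2/4$ and $Y_0=0$. For the CLSE we need joint deviations of several quadratic functionals, the terminal value and the stochastic integral $\int_0^TY_t\,dX_t$, for a two-dimensional diffusion whose noise degenerates at the boundary.

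We prove that $\hat\theta_T$ satisfies an LDP with speed $\sqrt T$, and we obtain LDPs on the intermediate scales as well (Theorem 5.1). The joint rate function is variational. For $\hat a_T$ and $\hat b_T$ we solve the variational problem (Theorem 6.1): for $x<b$,

$$
\lim_{T\to\infty}\frac1{\sqrt T}\log\mathbb P(\hat b_T\le x)=-\frac{2}{\sigma_1b}\sqrt{a(b-x)\Bigl(b^2-bx+\frac{x^2}{3}\Bigr)} .
$$

In particular,

$$
\mathbb P(\hat b_T<0)=\exp\bigl\{-(2+o(1))\sqrt{abT}/\sigma_1\bigr\}.
$$

Overestimating $a$ or $b$, by contrast, is exponentially unlikely. More generally, when $(1-\varrho^2)\sigma_2^2>0$, an explicit three-dimensional semialgebraic set separates the two speeds (Theorem 7.3).

The proof uses the weak convergence method of Dupuis and Ellis [7] and Boué and Dupuis [5]. The cost of an excursion is the usual small-noise action of a square-root diffusion; see Conforti et al. [6]. Here the horizon grows with the noise scale, so a path may contain many excursions of different sizes. Lemma 3.1 handles all of them at once.

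## 2 The model and its CLSE

We write $|\cdot|$ for Euclidean and operator norms, $\|\cdot\|_p$ for the $L^p$ norm in the time variable, and $\|\cdot\|=\|\cdot\|_2$. Let $e_1,e_2$ be the standard basis of $\mathbb R^2$, $\mathbb R_-=(-\infty,0]$ and $\mathbb L^2=L^2(\mathbb R_-,\mathbb R^2)$. The Sobolev space $W^{1,2}(\mathbb R_-)$ is denoted by $\mathbb H^1$. Its elements are bounded and vanish at $-\infty$. Positive constants $c,C$ may change from line to line and do not depend on $T$.

Random vectors $\Xi_T$ satisfy an LDP with speed $s=s_T$ and rate function $J$ if $J$ has compact level sets and, for every Borel set $E$,

$$
-\inf_{E^\circ}J\le\liminf_{T\to\infty} s^{-1}\log\mathbb P(\Xi_T\in E)\le\limsup_{T\to\infty} s^{-1}\log\mathbb P(\Xi_T\in E)\le-\inf_{\overline E}J .
$$

Put $Z=(Y,X)^\top$ and

$$
K=\begin{bmatrix}b&0\\ \beta&\gamma\end{bmatrix},\quad
m=K^{-1}\begin{bmatrix}a\\ \alpha\end{bmatrix},\quad
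S=\begin{bmatrix}\sigma_1&0\\ \varrho\sigma_2&\sqrt{1-\varrho^2}\,\sigma_2\end{bmatrix},\quad
\sigma(y)=\bigl[\sqrt y\,S,\ \sigma_3e_2\bigr]\in\mathbb R^{2\times3}.
$$

Then (1.1) reads $dZ_t=-K(Z_t-m)\,dt+dM_t$, where $M_t=\int_0^t\sigma(Y_r)\,d\mathbf W_r$. We have $|e^{-Kt}|\le Ce^{-ct}$ for $t\ge0$. The generator is

$$
\mathcal AP(z)=-\nabla P(z)^\top K(z-m)+\tfrac12\operatorname{tr}\bigl(D(y)\nabla^2P(z)\bigr),\qquad D(y)=ySS^\top+\sigma_3^2e_2e_2^\top .
$$

We use this formula for all $z=(y,x)^\top\in\mathbb R^2$.

By [4, Theorems A.1 and B.2], $Z$ has a stationary distribution $\pi$, which is absolutely continuous and has finite moments of all orders. Hence $\pi(\mathcal AP)=0$ for every polynomial $P$. It follows that $\pi$ has mean $m$ and that its covariance matrix $\Sigma$, which is positive definite, satisfies

$$
K\Sigma+\Sigma K^\top=D(m_1),\qquad \Sigma_{11}=\frac{a\sigma_1^2}{2b^2},\qquad \Sigma_{12}=\frac{\varrho\sigma_1\sigma_2m_1-\beta\Sigma_{11}}{b+\gamma}.\tag{2.1}
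$$

**2.1 Lemma.** *For every polynomial $\varphi$ there is a polynomial $P$ of no larger degree with $\mathcal AP=\pi(\varphi)-\varphi$. If $\varphi$ depends only on $y$, then $P$ can be chosen to depend only on $y$.*

**Proof.** Up to terms of lower degree, $\mathcal A(y^kx^l)=-(kb+l\gamma)y^kx^l-l\beta y^{k+1}x^{l-1}$. So $\mathcal A$ is triangular and invertible on the polynomials of degree at most $n$ modulo constants, and likewise on those in $y$ alone. The constant is identified by $\pi(\mathcal AP)=0$. $\square$

The CLSE is the almost surely unique solution of the normal equations

$$
\int_0^T\begin{bmatrix}1\\Y_t\end{bmatrix}\bigl(dY_t-(\hat a_T-\hat b_TY_t)\,dt\bigr)=0,\qquad
\int_0^T\begin{bmatrix}1\\Z_t\end{bmatrix}\bigl(dX_t-(\hat\alpha_T-\hat\beta_TY_t-\hat\gamma_TX_t)\,dt\bigr)=0;\tag{2.2}
$$

see [4, (3.6) and Lemma 3.3]. Put

$$
\bar Z_T=\frac1T\int_0^TZ_t\,dt,\qquad
\Sigma_T=\frac1T\int_0^T(Z_t-\bar Z_T)(Z_t-\bar Z_T)^\top dt,\qquad
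N_T=\int_0^TZ_t\,dM_t^\top-\bar Z_TM_T^\top .
$$

For $\mu\in\mathbb R^2$ and $2\times2$ matrices $\Lambda,N$ with $\Lambda$ positive definite, define $F=F(\mu,\Lambda,N)\in\mathbb R^5$ by

$$
F_2=-\frac{N_{11}}{\Lambda_{11}},\qquad \begin{bmatrix}F_4\\F_5\end{bmatrix}=-\Lambda^{-1}Ne_2,\qquad F_1=\mu_1F_2,\qquad F_3=\mu_1F_4+\mu_2F_5 .
$$

This function is linear in $N$. Let $\iota(p)=(p_1,0,p_2,0,0)^\top$ for $p\in\mathbb R^2$. Eliminating the intercepts from (2.2) gives

$$
T(\hat\theta_T-\theta)=F(\bar Z_T,\Sigma_T,N_T)+\iota(M_T).\tag{2.3}
$$

Define the $5\times3$ matrix $H(\xi,y)$ and the $5\times5$ matrix $\Gamma$ by

$$
H(\xi,y)u=F\bigl(m,\Sigma,\xi(\sigma(y)u)^\top\bigr)+\iota(\sigma(y)u),\qquad
\Gamma=\int (HH^\top)(z-m,y)\,\pi(dz).
$$

The entries of $HH^\top$ are polynomials of degree at most two in $\xi$ and at most one in $y$. In the notation of [4], $\int_0^TH(Z_t-m,Y_t)\,d\mathbf W_t=[\mathbb E(\boldsymbol G_\infty)]^{-1}\boldsymbol h_T$. Thus $\Gamma$ is the asymptotic covariance matrix in [4, Theorem 5.1].

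The matrix $\Gamma$ is positive definite. Indeed, for $\lambda\ne0$ we have $\lambda^\top H(z-m,y)=l(z)^\top\sigma(y)$ with a non-zero affine map $l$, and $\sigma(y)$ has rank two for $y>0$.

## 3 Excursions and rate functions

We place the end of the observation period at time $0$. For $f\in\mathbb L^2$ let

$$
\mathcal Rf(t)=\int_{-\infty}^te^{-K(t-r)}f(r)\,dr,\qquad
\mathsf Q(f)=\int_{\mathbb R_-}\mathcal Rf\,(\mathcal Rf)^\top dt,\qquad
\mathsf N(f)=\int_{\mathbb R_-}\mathcal Rf\,f^\top dt .
$$

The maps $\mathsf Q$ and $\mathsf N$ are bounded and quadratic, so they are Lipschitz on bounded sets.

For $v\in\mathbb L^2$ let $\eta_v$ be the unique solution in $\mathbb H^1$ of

$$
2\dot\eta_v+b\eta_v=\sigma_1v_1,
$$

and put $f_v=\eta_vSv$ and $z_v=(y_v,x_v)^\top=\mathcal Rf_v$. Then $y_v=\eta_v^2$ and $b\|\eta_v\|\le\sigma_1\|v\|$. The map $v_1\mapsto\eta_v$ is an isomorphism of $L^2(\mathbb R_-)$ onto $\mathbb H^1$. Hence $v\mapsto f_v$ is continuous and $\|f_v\|\le C\|v\|^2$. We regard $z_v$ as a rescaled excursion with cost $\frac12\|v\|^2$, and define

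$$
\Theta(v)=\theta+F\bigl(m,\Sigma+\mathsf Q(f_v),\mathsf N(f_v)\bigr),\qquad \Psi(v)=F\bigl(m,\Sigma,\mathsf N(f_v)\bigr).
$$

Write $Q=\mathsf Q(f_v)$, $N=\mathsf N(f_v)$ and

$$
\rho=\rho(v)=\Bigl(\tfrac12y_v(0)^2,\ \tfrac12x_v(0)^2,\ \int_{\mathbb R_-} y_v\dot x_v\,dt\Bigr).
$$

Since $f_v=\dot z_v+Kz_v$, we have

$$
N_{11}=\rho_1+bQ_{11},\qquad N_{22}=\rho_2+\beta Q_{12}+\gamma Q_{22},\qquad N_{12}=\rho_3+\beta Q_{11}+\gamma Q_{12}.\tag{3.1}
$$

If $\Phi$ maps a Hilbert space into $\mathbb R^d$ and is bounded on bounded sets, we set

$$
J_\Phi(x)=\lim_{\varepsilon\downarrow0}\ \inf\bigl\{\tfrac12\|h\|^2:\ |\Phi(h)-x|<\varepsilon\bigr\}.
$$

This function is lower semicontinuous and has compact level sets. Since $|\Theta(v)-\theta|\le C\|v\|^4$, we have $J_\Theta(\theta')\ge c|\theta'-\theta|^{1/2}$.

We need two auxiliary lemmas. The first turns an approximate solution of the excursion equation into an exact one. Its bounds do not depend on the length of the path.

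**3.1 Lemma.** *Let $\varepsilon\in(0,1]$, $u\in\mathbb L^2$ and $f=\sqrt y\,Su$, where $y\ge0$ is bounded and measurable. Let $\phi$ be the first coordinate of $\mathcal Rf$, and suppose that $y\le\phi+\varepsilon^2$. Put $A=\{\phi>\varepsilon\}$. Then there is $v\in\mathbb L^2$ with*

$$
\|v\|^2+\frac{b^2\varepsilon}{\sigma_1^2}\operatorname{Leb}(A)\le(1+\varepsilon)\|u\mathbf 1_A\|^2,\qquad \|f-f_v\|\le C\sqrt\varepsilon\,\|u\|,
$$

*where $C$ depends only on $S$.*

**Proof.** The set $A$ is bounded because $\phi\in\mathbb H^1$. Let $w=\sqrt{y/\phi}\,u$ on $A$ and $w=0$ elsewhere. Then $\|w\|^2\le(1+\varepsilon)\|u\mathbf 1_A\|^2$. Put

$$
\eta=\bigl(\sqrt{\phi^+}-\sqrt\varepsilon\bigr)^+\in\mathbb H^1,\qquad v=w-\frac{b\sqrt\varepsilon}{\sigma_1}\mathbf 1_Ae_1 .
$$

On $A$ we have $2\dot\eta+b\eta+b\sqrt\varepsilon=(\dot\phi+b\phi)/\sqrt\phi=\sigma_1w_1$. Off $A$ we have $\eta=\dot\eta=0$ almost everywhere. Therefore $\eta=\eta_v$. Moreover,

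$$
\sigma_1\int_Av_1\,dt=2\eta(0)+b\int_{\mathbb R_-}\eta\,dt\ge0 .
$$

So the cross term in the expansion of $\|w\|^2=\|v+(b\sqrt\varepsilon/\sigma_1)\mathbf 1_Ae_1\|^2$ is non-negative. This proves the first inequality.

On $A$ we have $f-f_v=\sqrt\varepsilon\,S\bigl(w+(b/\sigma_1)\eta e_1\bigr)$, and $b\|\eta\|\le\sigma_1\|v\|\le\sigma_1\|w\|$. Off $A$ we have $|f|\le\sqrt{2\varepsilon}\,|S||u|$. This proves the second inequality. $\square$

Call $v\in\mathbb L^2$ *regular* if there are $\ell,c_0>0$ such that $v$ vanishes outside $[-\ell,0]$ and $\eta_v(t)\ge c_0(t+\ell)$ on $[-\ell,0]$.

**3.2 Lemma.** *For every $v\in\mathbb L^2$ there are regular $v^{(k)}$ with $\|v^{(k)}\|\to\|v\|$ and $f_{v^{(k)}}\to f_v$ in $\mathbb L^2$.*

**Proof.** Changing the sign of $v$ on $\{\eta_v<0\}$ replaces $\eta_v$ by $|\eta_v|$ and preserves $\|v\|$ and $f_v$. So we may assume $\eta_v\ge0$. Approximate $\eta_v$ in $\mathbb H^1$ by $(1+t/\ell)^+\eta_v(t)+c_0(t+\ell)^+$, taking first $\ell$ large and then $c_0$ small. Replace $v_2$ by $v_2\mathbf 1_{[-\ell,0]}$. The resulting elements of $\mathbb L^2$ are regular and converge to $v$. $\square$

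## 4 The CLSE under a change of drift

Let $s=s_T\to\infty$ with $s\le\sqrt T$. A *family of controls* consists of progressively measurable $\mathbb R^3$-valued processes $u=u^T$ on $[0,T]$ such that $\|u\|$ is bounded by a constant independent of $T$. The filtration is the augmented filtration of $\mathbf W$. Define

$$
\frac{d\mathbb P^u}{d\mathbb P}=\exp\Bigl\{\sqrt s\int_0^Tu_t^\top d\mathbf W_t-\frac s2\|u\|^2\Bigr\}.
$$

Under $\mathbb P^u$, the process $\mathbf W^u_t=\mathbf W_t-\sqrt s\int_0^tu_r\,dr$ is a Wiener process. The symbols $O_P$ and $o_P$ refer to $\mathbb P^u$ as $T\to\infty$. On $[0,T]$ put

$$
V=1+Y,\qquad g_t=\sqrt s\,\sigma(Y_t)u_t,\qquad \zeta_t=\int_0^te^{-K(t-r)}g_r\,dr,\qquad \xi=Z-m-\zeta,\qquad H_t=H(\xi_t,Y_t).
$$

Thus $\zeta$ is the response to the added drift, and $d\xi_t=-K\xi_t\,dt+\sigma(Y_t)\,d\mathbf W^u_t$.

**4.1 Lemma.** *For every family of controls and every positive integer $j$,*

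$$
\|V\|_\infty=O_P(s+\log T),\qquad \|V\|_j^j=O_P(T+s^j),\qquad \|\xi\|_\infty+\|\xi\|_4=O_P(T^{1/4}),
$$

$$
\|g\|_1+\|\zeta\|_1=O_P(\sqrt{sT}),\qquad \|g\|+\|\zeta\|+\|\zeta\|_\infty=O_P(s+\log T),
$$

$$
\int_0^T(1+|\xi_t|)|\zeta_t|\,dt=O_P(T^{7/8}).
$$

**Proof.** We use the inequality $\sigma_1\sqrt{sY}\,u_1\le\frac b2Y+\frac{\sigma_1^2s}{2b}u_1^2$. Let

$$
U_t=Y_t-\frac{\sigma_1^2s}{2b}\int_0^tu_1^2\,dr,\qquad \lambda=\frac b{2\sigma_1^2}.
$$

The drift of $e^{\lambda U}$ is at most $\lambda e^{\lambda U}(a-bY/4)$. This is bounded above by a constant, because $U\le Y$. Hence $e^{\lambda U_t}+C(T-t)$ is a non-negative supermartingale, and

$$
\mathbb P^u\Bigl(\sup_{t\le T}U_t>x\Bigr)\le C(1+T)e^{-\lambda x}.
$$

Consequently $\mathbb E^u\|V\|_\infty^j\le C(s+\log T)^j$.

The drift of $V^j$ is at most $-\frac{jb}4V^j+C+CsV^{j-1}u_1^2$. Therefore

$$
\mathbb E^u\|V\|_j^j\le C\bigl(T+s\,\mathbb E^u\|V\|_\infty^{j-1}\bigr)\le C(T+s^j).
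$$

Let $I_k=[k,k+1]\cap[0,T]$ and $\Delta_k=\sup_{t\in I_k}\bigl|\int_k^te^{K(r-k)}\sigma(Y_r)\,d\mathbf W^u_r\bigr|$. The Burkholder–Davis–Gundy inequality gives $\sum_k\mathbb E^u\Delta_k^4\le C\,\mathbb E^u\|V\|^2\le CT$. Also

$$
\sup_{I_n}|\xi|\le Ce^{-cn}+C\sum_{k\le n}e^{-c(n-k)}\Delta_k .
$$

By Young's inequality, $\mathbb E^u\sum_n\sup_{I_n}|\xi|^4\le CT$, which gives the bounds on $\xi$.

Next, $\|g\|_1^2\le Cs\|V\|_1$ and $\|g\|^2\le Cs\|V\|_\infty$. Young's inequality transfers these bounds to $\zeta$. Finally, by Hölder's inequality,

$$
\int_0^T(1+|\xi|)|\zeta|\,dt\le\bigl\|1+|\xi|\bigr\|_4\,\|\zeta\|_1^{1/2}\|\zeta\|^{1/2}=O_P\bigl(T^{1/4+3/8+1/4}\bigr).\qquad\square
$$

**4.2 Lemma.** *For every family of controls and every polynomial $\varphi$ of degree at most three,*

$$
\frac1T\int_0^T\varphi(m+\xi_t)\,dt=\pi(\varphi)+o_P(1).
$$

*If $s=o(\sqrt T)$, then also $T^{-1}\int_0^TH_tH_t^\top dt=\Gamma+o_P(1)$.*

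**Proof.** Take $P$ from Lemma 2.1. Since $D(Y)=D(m_1+\xi_1)+\zeta_1SS^\top$, Itô's formula gives

$$
dP=\bigl(\pi(\varphi)-\varphi\bigr)dt+\tfrac12\zeta_1\operatorname{tr}(SS^\top\nabla^2P)\,dt+\nabla P^\top\sigma(Y)\,d\mathbf W^u,
$$

where $\varphi$, $P$ and its derivatives are evaluated at $m+\xi$. Integrate over $[0,T]$ and apply Lemma 4.1. The boundary term is $O_P(T^{3/4})$, and the term containing $\zeta_1$ is $O_P(T^{7/8})$. The quadratic variation of the martingale is at most $C\|V\|_\infty(T+\|\xi\|_4^4)=O_P(T^{3/2})$. This proves the first claim.

For the second claim, replace $Y$ by $m_1+\xi_1$ in the polynomial $HH^\top$. This changes the integral by at most

$$
C\int_0^T(1+|\xi|^2)|\zeta|\,dt=O_P\bigl(\sqrt T(s+\log T)\bigr)=o_P(T).
$$

Now apply the first claim. $\square$

Put $f_T(t)=g_{T+t}/s$ for $t\in[-T,0]$ and $f_T(t)=0$ for $t<-T$. Then $\zeta_{T+t}=s\,\mathcal Rf_T(t)$. Put also

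$$
\omega_T=\frac1{\sqrt T}\int_0^TH_tu_t\,dt,\qquad n_T=\max\{s^2,\sqrt{sT}\}.
$$

**4.3 Proposition.** *Consider any family of controls. If $s=\sqrt T$, then*

$$
\hat\theta_T=\theta+F\bigl(m,\Sigma+\mathsf Q(f_T),\mathsf N(f_T)\bigr)+o_P(1).
$$

*If $s=o(\sqrt T)$, then*

$$
T(\hat\theta_T-\theta)=s^2F\bigl(m,\Sigma,\mathsf N(f_T)\bigr)+\sqrt{sT}\,\omega_T+o_P(n_T).
$$

*Here $s^2\mathsf N(f_T)=O_P((s+\log T)^2)$ and $\omega_T=O_P(1)$.*

**Proof.** We use Lemma 4.1 throughout. First,

$$
M_T=\int_0^Tg\,dt+O_P(\sqrt T)=O_P(\sqrt{sT}).
$$

From $TK(\bar Z_T-m)=M_T-Z_T+Z_0$ we get $\bar Z_T-m=O_P(\sqrt{s/T})$. Lemma 4.2 and the bound on $\int|\xi||\zeta|\,dt$ then give

$$
\Sigma_T=\Sigma+\frac{s^2}T\mathsf Q(f_T)+o_P(1).
$$

Both $s^2\mathsf Q(f_T)$ and $s^2\mathsf N(f_T)$ have norm at most $C\|g\|^2=O_P((s+\log T)^2)$. Next,

$$
N_T=s^2\mathsf N(f_T)+\int_0^T\xi g^\top dt+\int_0^T(\xi+\zeta)\bigl(\sigma(Y)\,d\mathbf W^u\bigr)^\top-(\bar Z_T-m)M_T^\top .
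$$

By the Cauchy–Schwarz inequality, $\int_0^T(1+|\xi|^2)V\,dt=O_P(T)$. Hence the second term is $O_P(\sqrt{sT})$, and $\omega_T=O_P(1)$. The quadratic variation of the third term is

$$
O_P\bigl(T+(s+\log T)^3\bigr)=O_P(n_T^2/s),
$$

and the fourth term is $O_P(s)$. So the last two terms are $o_P(n_T)$, and $N_T=O_P(n_T)$.

Both expansions now follow from (2.3), the linearity of $F$ in its last argument, and the identity

$$
F\Bigl(m,\Sigma,\int_0^T\xi g^\top dt\Bigr)+\iota\Bigl(\int_0^Tg\,dt\Bigr)=\sqrt{sT}\,\omega_T.\qquad\square
$$

## 5 Deviations of CLSE: the joint principle

**5.1 Theorem.** *Under the assumptions of Section 1, the following hold as $T\to\infty$. Here $\delta_T>0$ is non-random.*

*(i) The CLSE $\hat\theta_T$ satisfies an LDP with speed $\sqrt T$ and rate function $J_\Theta$.*

*(ii) If $\delta_T\to0$ and $T\delta_T^3\to\infty$, then $(\hat\theta_T-\theta)/\delta_T$ satisfies an LDP with speed $\sqrt{T\delta_T}$ and rate function $J_\Psi$.*

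*(iii) If $\delta_T=T^{-1/3}$, then $(\hat\theta_T-\theta)/\delta_T$ satisfies an LDP with speed $T^{1/3}$ and rate function*

$$
x\mapsto\inf_{x'\in\mathbb R^5}\Bigl\{J_\Psi(x')+\tfrac12(x-x')^\top\Gamma^{-1}(x-x')\Bigr\}.
$$

*(iv) If $T\delta_T^3\to0$ and $T\delta_T^2\to\infty$, then $(\hat\theta_T-\theta)/\delta_T$ satisfies an LDP with speed $T\delta_T^2$ and rate function $x\mapsto\frac12x^\top\Gamma^{-1}x$.*

**Proof.** Let $s$ be the stated speed. In cases (ii)–(iv), $n_T=T\delta_T$ for large $T$. We apply Proposition A.1 with the map $\Phi$ in the table below, where $v\in\mathbb L^2$ and $w\in\mathbb R^5$. The middle column comes from Proposition 4.3.

| Case | The random vector, up to $o_P(1)$ | $\Phi$ |
|---|---|---|
| (i) | $\theta+F(m,\Sigma+\mathsf Q(f_T),\mathsf N(f_T))$ | $\Theta(v)$ |
| (ii) | $F(m,\Sigma,\mathsf N(f_T))$ | $\Psi(v)$ |
| (iii) | $F(m,\Sigma,\mathsf N(f_T))+\omega_T$ | $\Psi(v)+\Gamma^{1/2}w$ |
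| (iv) | $\omega_T$ | $\Gamma^{1/2}w$ |

In each case $J_\Phi$ is the stated rate function. For (iii), this follows by passing to subsequences along which $w$ converges. In cases (iii) and (iv), Lemma 4.1 gives

$$
\sup_{t\le T}|H_t|\le C(1+\|\xi\|_\infty)\|V\|_\infty^{1/2}=O_P(T^{5/12}).\tag{5.1}
$$

*Condition (a).* Fix a family of controls. In cases (i)–(iii), $s\ge T^{1/3}$ for large $T$. Shift time by $-T$ and extend all functions by zero. Then

$$
f_T=\sqrt y\,S(u_1,u_2)^\top+\sigma_3s^{-1/2}u_3e_2,\qquad y=Y/s .
$$

The last term tends to zero in $\mathbb L^2$. It does not affect the first coordinate $\phi=\zeta_1/s$ of $\mathcal Rf_T$. Moreover,

$$
\|y-\phi\|_\infty\le(m_1+\|\xi\|_\infty)/s=O_P(T^{-1/12}).
$$

So Lemma 3.1 applies with $\varepsilon=1/\log T$, with probability tending to one. Shifting its set $A$ back, we obtain $v_T\in\mathbb L^2$ and $A_T\subset[0,T]$ with

$$
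\|v_T\|^2\le\|u\mathbf 1_{A_T}\|^2+o_P(1),\qquad \operatorname{Leb}(A_T)\le C\log T,\qquad \|f_T-f_{v_T}\|=o_P(1).
$$

The functions of $f_T$ in the table are Lipschitz on bounded sets. This proves (a) in cases (i) and (ii).

In case (iv) put $A_T=\emptyset$. In cases (iii) and (iv) put

$$
w_T=\Gamma^{-1/2}T^{-1/2}\int_{[0,T]\setminus A_T}H_tu_t\,dt .
$$

By (5.1), $\omega_T=\Gamma^{1/2}w_T+o_P(1)$. By Lemma 4.2 and the Cauchy–Schwarz inequality,

$$
|w_T|^2\le\|u\mathbf 1_{[0,T]\setminus A_T}\|^2+o_P(1).
$$

The bounds on $v_T$ and $w_T$ involve disjoint sets of times, so (a) follows.

*Condition (b).* By Lemma 3.2, it suffices to treat a regular $v$, with constants $\ell$ and $c_0$. In cases (i) and (ii) set $w=0$. In case (iv) set $v=0$ and $\ell=1$. Let $t_0=T-\ell$ and

$$
u_t=\begin{cases}T^{-1/2}H_t^\top\Gamma^{-1/2}w,&0\le t\le t_0-1,\\ 0,&t_0-1<t<t_0,\\ (v_1(t-T),v_2(t-T),0)^\top,&t_0\le t\le T.\end{cases}
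$$

The first part is switched off if its squared $L^2$ norm reaches $|w|^2+1$. This defines a family of controls. Indeed, $H_t$ is affine in $\xi_t=Z_t-m-\zeta_t$, so before the switch-off $\zeta$ solves, path by path, a linear differential equation with continuous adapted coefficients.

In cases (iii) and (iv), Lemma 4.2 shows that the probability of a switch-off tends to zero. Together with (5.1), it also gives $\omega_T=\Gamma^{1/2}w+o_P(1)$. In all cases,

$$
\|u\|^2=\|v\|^2+|w|^2+o_P(1).
$$

It remains to prove that $\|f_T-f_v\|=o_P(1)$ in cases (i)–(iii).

The restriction of $f_T$ to $(-\infty,-\ell)$ vanishes in cases (i) and (ii). In case (iii), its squared norm is at most

$$
\frac C{sT}\int_0^TV^2(1+|\xi|^2)\,dt\le\frac C{sT}\|V\|_4^2\bigl(\sqrt T+\|\xi\|_4^2\bigr)=O_P(T^{-1/6}).
$$

Hence $\zeta_{t_0}=o_P(s)$, and so $Y_{t_0}=o_P(s)$.

The control vanishes on $(t_0-1,t_0)$. Given the past at time $t_0-1$, the variable $Y_{t_0}$ is therefore a fixed multiple of a non-central chi-square variable with $4a/\sigma_1^2$ degrees of freedom. Such a variable is stochastically larger than the central one. Thus $1/Y_{t_0}=O_P(1)$.

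Let $R_t=\sqrt{Y_{t_0+t}}$ for $t\in[0,\ell]$. Up to the first time $R$ hits $\frac12e^{-b\ell/2}R_0$, Itô's formula gives

$$
R_t=e^{-bt/2}R_0+\sqrt s\,\eta_v(t-\ell)+G_t+\int_0^te^{-b(t-r)/2}\,\frac{4a-\sigma_1^2}{8R_r}\,dr.\tag{5.2}
$$

Here $G$ is an Ornstein–Uhlenbeck process started at $0$, whose law does not depend on $T$. The last term is at most $Ct/R_0$ in absolute value. With probability tending to one, $C/R_0\le c_0\sqrt s/2$. On this event, up to the hitting time,

$$
R_t\ge e^{-b\ell/2}R_0+\inf_{r\in[0,\ell]}\bigl(\tfrac12c_0\sqrt s\,r+G_r\bigr).
$$

The infimum is $o_P(1)$ because $G$ is continuous and $G_0=0$. Since $1/R_0=O_P(1)$, the probability of hitting the barrier tends to zero. Dividing (5.2) by $\sqrt s$ now gives

$$
\sup_{t\in[-\ell,0]}\bigl|\sqrt{Y_{T+t}/s}-\eta_v(t)\bigr|=o_P(1).
$$

On $[-\ell,0]$ we have $f_T(t)=\sqrt{Y_{T+t}/s}\,Sv(t)$. Hence $\|f_T-f_v\|=o_P(1)$. $\square$

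**5.2 Remark.** Conditions (a) and (b) of Proposition A.1 pass to coordinates. So in each case the $i$-th coordinate satisfies an LDP with rate function $J_{\Phi_i}$.

## 6 Deviations of CLSE: explicit rates for the CIR factor

Define

$$
I(x)=\frac{2}{\sigma_1b}\sqrt{a(b-x)\Bigl(b^2-bx+\frac{x^2}3\Bigr)}\quad\text{for }x\le b,\qquad I(x)=\infty\quad\text{for }x>b,
$$

and put

$$
\kappa=\frac2{\sigma_1}\sqrt{\frac a3},\qquad \nu=2b\Bigl(1+\frac{\sigma_1^2}a\Bigr).
$$

**6.1 Theorem.** *(i) The estimators $\hat b_T$ and $\hat a_T$ satisfy LDPs with speed $\sqrt T$ and rate functions $I(x)$ and $I(bx/a)$, respectively. In particular, $T^{-1/2}\log\mathbb P(\hat b_T\le x)\to-I(x)$ for $x<b$, and*

$$
\lim_{T\to\infty}\frac{\log\mathbb P(\hat b_T<0)}{\sqrt T}=\lim_{T\to\infty}\frac{\log\mathbb P(\hat a_T<0)}{\sqrt T}=-\frac{2\sqrt{ab}}{\sigma_1}.
$$

*(ii) Let $\delta_T>0$ satisfy $\delta_T\to0$ and $T\delta_T^2\to\infty$. Then*

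$$
-\log\mathbb P(\hat b_T\le b-\delta_T)\sim\begin{cases}T\delta_T^2/(2\nu)&\text{if }T\delta_T^3\to0,\\[1mm] \kappa\sqrt{T\delta_T}&\text{if }T\delta_T^3\to\infty.\end{cases}
$$

*(iii) For $x>0$,*

$$
\lim_{T\to\infty}T^{-1/3}\log\mathbb P\bigl(\hat b_T\le b-xT^{-1/3}\bigr)=-\min_{0\le r\le x}\Bigl\{\kappa\sqrt r+\frac{(x-r)^2}{2\nu}\Bigr\}.
$$

*The minimum equals the Gaussian value $x^2/(2\nu)$ if and only if $x\le\frac32(\kappa\nu)^{2/3}$.*

**Proof.** By (3.1),

$$
\Theta_2(v)=\frac{b\Sigma_{11}-\frac12\eta_v(0)^4}{\Sigma_{11}+\int\eta_v^4\,dt},\qquad \Theta_1(v)=\frac ab\,\Theta_2(v),\qquad \Psi_2(v)=-\frac{b\int\eta_v^4\,dt+\frac12\eta_v(0)^4}{\Sigma_{11}} .
$$

These expressions do not involve $v_2$, so we take $v_2=0$. Clearly $\Theta_2\le b$ and $\Psi_2\le0$.

Write $\eta_v(t)=\psi(bt/2)$ and use the notation of Lemma B.1. Then $\frac12\|v\|^2=b\,\mathcal E(\psi)/\sigma_1^2$. By (2.1),

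$$
\Theta_2(v)=x\iff\mathcal N_{x/b}(\psi)=\frac{a\sigma_1^2(b-x)}{b^2},\qquad
\Psi_2(v)=-x\iff\mathcal N_1(\psi)=\frac{a\sigma_1^2x}{b^2}.
$$

By Lemma B.1, the infimum of $\frac12\|v\|^2$ is $I(x)$ under the first constraint. Under the second constraint it is $\kappa\sqrt x$ for $x\ge0$. Both functions are continuous on their closed domains. Therefore $J_{\Theta_2}=I$ and $J_{\Psi_2}(-x)=\kappa\sqrt x$.

The first marginal of $\pi$ is the gamma distribution with shape $2a/\sigma_1^2$ and rate $2b/\sigma_1^2$ [4, Theorem B.2]. Hence

$$
\Gamma_{22}=\frac{\sigma_1^2}{\Sigma_{11}^{2}}\int y(y-m_1)^2\,\pi(dz)=\nu .
$$

All the limits now follow from Theorem 5.1 and Remark 5.2, since the rate functions are continuous and monotone on the relevant half-lines.

Finally, $r=0$ is a minimizer in (iii) if and only if $x\le\kappa\nu r^{-1/2}+r/2$ for all $r>0$. The minimum of the right-hand side is $\frac32(\kappa\nu)^{2/3}$. $\square$

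**6.2 Remark.** By Lemma B.1, for $x<b$ the value $I(x)$ is attained by an excursion whose first coordinate is proportional to

$$
\bigl(xe^{bt/2}+(b-x)e^{-bt/2}\bigr)^{-2},\qquad t\le0 .
$$

This excursion peaks before the end of the observation period exactly when $x>b/2$.

## 7 Deviations of CLSE: the two speeds

We now determine which values of the CLSE occur at speed $\sqrt T$. We say that events indexed by $T$ hold *with overwhelming probability* if their complements have probability at most $Ce^{-cT}$. We begin with two auxiliary lemmas.

**7.1 Lemma.** *Let $\varepsilon>0$, and let $G$ be either a symmetric positive definite $2\times2$ matrix or $e_1e_1^\top$. With overwhelming probability,*

$$
|\bar Z_T-m|+\frac{|Z_T|}T\le\varepsilon,\qquad \operatorname{tr}(G\Sigma_T)\ge\operatorname{tr}(G\Sigma)-\varepsilon .
$$

**Proof.** For a continuous local martingale $\mathcal M$ started at $0$ and $\lambda>0$, the exponential supermartingale gives

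$$
\mathbb P\bigl(\mathcal M_T\ge\tfrac\lambda2\langle\mathcal M\rangle_T+\varepsilon T\bigr)\le e^{-\lambda\varepsilon T}.\tag{7.1}
$$

Apply this to $e_1^\top M$ with $\lambda=b/\sigma_1^2$, and use $b\int_0^TY\,dt\le Y_0+aT+e_1^\top M_T$. It follows that $\int_0^TY\,dt\le CT$ with overwhelming probability.

On this event, the coordinates of $M_T$ and of $\int_0^Te^{-K(T-t)}dM_t$ are terminal values of martingales with quadratic variation at most $CT$. By (7.1) with small $\lambda$, their absolute values are below any fixed positive multiple of $T$, with overwhelming probability. The first claim follows from variation of constants and the identity $TK(\bar Z_T-m)=M_T-Z_T+Z_0$.

Let $\varphi(z)=(z-m)^\top G(z-m)$, and take $P$ from Lemma 2.1. The quadratic part of $P$ has matrix $\int_0^\infty e^{-K^\top t}Ge^{-Kt}dt$. If $G=e_1e_1^\top$, then $P$ depends only on $y$. In either case, after adding a constant to $P$, we have on the state space

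$$
1\le P\le C(1+\varphi),\qquad |\sigma^\top\nabla P|^2\le CP^{3/2}.
$$

For $R\ge1$ put $h=R\sqrt{R^2+2P}$ and $q=R/\sqrt{R^2+2P}$. Then $1-P/R^2\le q\le1$ and $q\sqrt P\le R$. Hence, with $C$ independent of $R$,

$$
-\mathcal Ah=q\bigl(\varphi-\pi(\varphi)\bigr)+\frac{q^3}{2R^2}|\sigma^\top\nabla P|^2\le\varphi-\pi(\varphi)+\frac CR(1+\varphi),
$$

and $|\sigma^\top\nabla h|^2\le CR(1+\varphi)$.

Itô's formula gives $-\int_0^T\mathcal Ah(Z_t)\,dt\ge\mathcal M_T-h(Z_T)$, where $\mathcal M=\int\nabla h^\top\sigma\,d\mathbf W$. Apply (7.1) to $-\mathcal M$ with $\lambda=R^{-2}$ and with $1/R$ in place of $\varepsilon$. By the first claim, $h(Z_T)\le T/R$ with overwhelming probability. We conclude that, with overwhelming probability,

$$
\Bigl(1+\frac CR\Bigr)\frac1T\int_0^T\varphi(Z_t)\,dt\ge\pi(\varphi)-\frac CR .
$$

Now $T^{-1}\int_0^T\varphi(Z_t)\,dt=\operatorname{tr}(G\Sigma_T)+\varphi(\bar Z_T)$ and $\pi(\varphi)=\operatorname{tr}(G\Sigma)$. Taking $R$ large proves the second claim. $\square$

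**7.2 Lemma.** *Suppose that $(1-\varrho^2)\sigma_2^2>0$. Then the pairs $(\mathsf Q(f_v),\rho(v))$, $v\in\mathbb L^2$, are dense among the pairs $(Q,\rho)$ with $Q$ symmetric positive semidefinite and $\rho\in[0,\infty)^2\times\mathbb R$.*

**Proof.** The matrix $S$ is invertible. Let $\eta\ge0$ and $x$ be Lipschitz functions with compact support in $\mathbb R_-$, and suppose that $\eta>0$ on the support of $x$. Then $z=(\eta^2,x)^\top$ equals $z_v$, where $v=S^{-1}(\dot z+Kz)/\eta$ on $\{\eta>0\}$ and $v=0$ elsewhere.

Take points $z^{(1)},z^{(2)},z^{(3)}$ in the open half-plane $\{y>0\}$. Let $z$ leave the origin along the $y$-axis and then remain in this half-plane. Let it rest for one unit of time at each of $z^{(1)}$ and $z^{(2)}$, run around a loop, and end at $z^{(3)}$. The loop can be chosen to give $\rho_3=\int y\,dx$ any prescribed value.

Speeding up the moving parts of the path leaves $\rho$ unchanged. It makes $\mathsf Q(f_v)$ converge to $\sum_{i=1}^2z^{(i)}(z^{(i)})^\top$. Such sums are dense among the positive semidefinite matrices, and $z^{(3)}$ is arbitrary. $\square$

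For $\theta'=(a',b',\alpha',\beta',\gamma')^\top$ put

$$
d(\theta')=(\beta'-\beta)\Sigma_{12}+(\gamma'-\gamma)\Sigma_{22}.
$$

Let $\mathcal D$ be the closed set of all $\theta'$ that satisfy

$$
a'=b'm_1,\qquad \alpha'=\beta'm_1+\gamma'm_2,\qquad b'\le b,\tag{7.2}
$$

and at least one of the inequalities

$$
\min\{b',\gamma'\}\le0,\qquad 4b'\gamma'\,d(\theta')\le(\beta')^2(b-b')\Sigma_{11}.\tag{7.3}
$$

The two equations in (7.2) say that the drift with parameter $\theta'$ vanishes at the true stationary mean.

**7.3 Theorem.** *(i) If $E\subset\mathbb R^5$ is compact and disjoint from $\mathcal D$, then $\mathbb P(\hat\theta_T\in E)\le Ce^{-cT}$. For every $\varepsilon>0$, bounds of the same form hold for $\mathbb P(\hat b_T\ge b+\varepsilon)$ and $\mathbb P(\hat a_T\ge a+\varepsilon)$.*

*(ii) If $(1-\varrho^2)\sigma_2^2>0$, then $\mathcal D$ is the closure of $\{J_\Theta<\infty\}$. In particular, if $E$ is open and meets $\mathcal D$, then $\mathbb P(\hat\theta_T\in E)\ge e^{-C\sqrt T}$ for large $T$.*

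**Proof.** (i) Let $\hat K_T$ be the matrix $K$ with estimated entries. By (2.2),

$$
(\hat a_T,\hat\alpha_T)^\top=\hat K_T\bar Z_T+(Z_T-Z_0)/T .\tag{7.4}
$$

For $i=1,2$, equations (2.2) and Itô's formula give

$$
(\hat K_T\Sigma_T)_{ii}=\tfrac12D(e_1^\top\bar Z_T)_{ii}+\frac{(Z_0-\bar Z_T)_i^2-(Z_T-\bar Z_T)_i^2}{2T}.
$$

By (2.1) and Lemma 7.1, for each $\varepsilon>0$ we have, with overwhelming probability,

$$
(\hat K_T\Sigma_T)_{ii}\le(K\Sigma)_{ii}+\varepsilon,\qquad i=1,2.\tag{7.5}
$$

The case $i=1$, together with Lemma 7.1 for $G=e_1e_1^\top$, proves the claim about $\hat b_T$. Then (7.4) proves the claim about $\hat a_T$.

It remains to show that every $\theta'\notin\mathcal D$ has a neighbourhood that $\hat\theta_T$ avoids with overwhelming probability. If (7.2) fails, this follows from (7.4), Lemma 7.1 and the claim about $\hat b_T$. Otherwise $b',\gamma'>0$, and we can choose $\mu>(\beta')^2/(4b'\gamma')$ with $d(\theta')>\mu(b-b')\Sigma_{11}$. Keeping $\mu$ fixed, define a linear function of the parameter by

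$$
G(\theta')=\begin{bmatrix}\mu b'&\beta'/2\\ \beta'/2&\gamma'\end{bmatrix}.
$$

By the choice of $\mu$, the matrix $G(\theta')$ is positive definite and $\operatorname{tr}(G(\theta')\Sigma)>\operatorname{tr}(G(\theta)\Sigma)$.

If $\hat\theta_T$ is close enough to $\theta'$, then $G(\hat\theta_T)-(1-\varepsilon)G(\theta')$ is positive semidefinite. In that case, outside an event of exponentially small probability, Lemma 7.1 and (7.5) give

$$
(1-\varepsilon)\bigl(\operatorname{tr}(G(\theta')\Sigma)-\varepsilon\bigr)\le\operatorname{tr}\bigl(G(\hat\theta_T)\Sigma_T\bigr)\le\operatorname{tr}(G(\theta)\Sigma)+(\mu+1)\varepsilon .
$$

This is impossible for small $\varepsilon$.

(ii) Part (i) and the lower bound in Theorem 5.1(i) give $\{J_\Theta<\infty\}\subset\mathcal D$.

Conversely, let $\theta'\in\mathcal D$. With $N$ given by (3.1), the equation $\theta'=\theta+F(m,\Sigma+Q,N)$ reduces to

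$$
b'Q_{11}+\rho_1=(b-b')\Sigma_{11},\qquad d(\theta')+\beta'Q_{12}+\gamma'Q_{22}+\rho_2=0,
$$

and one further equation that only determines $\rho_3$. By Lemma 7.2, $\theta'$ lies in the closure of the range of $\Theta$ whenever some positive semidefinite $Q$ satisfies

$$
b'Q_{11}\le(b-b')\Sigma_{11},\qquad d(\theta')+\beta'Q_{12}+\gamma'Q_{22}\le0 .
$$

If $\gamma'<0$, take $Q=te_2e_2^\top$ with $t$ large. If $\gamma'>0$, take $Q=tpp^\top$ with $p=(1,-\beta'/(2\gamma'))^\top$. Then

$$
\beta'Q_{12}+\gamma'Q_{22}=-t(\beta')^2/(4\gamma').
$$

When $b'>0$, the value $t=(b-b')\Sigma_{11}/b'$ works by (7.3). When $b'\le0$ and $\beta'\ne0$, every large $t$ works. The remaining points of $\mathcal D$ are limits of points already covered. $\square$

Suppose that $(1-\varrho^2)\sigma_2^2>0$. The projections of $\mathcal D$ onto the $\beta'$-axis and the $\gamma'$-axis are the whole line. So, unlike $\hat a_T$ and $\hat b_T$, the estimators $\hat\beta_T$ and $\hat\gamma_T$ deviate at speed $\sqrt T$ in both directions. The next result shows that the cost of overestimating $\gamma$ need not tend to zero with the size of the error.

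**7.4 Proposition.** *Suppose that $(1-\varrho^2)\sigma_2^2>0$. The finite number $\inf\{J_\Theta(\theta'):\gamma'>\gamma\}$ is positive if and only if $\beta=\varrho=0$.*

**Proof.** Let $\beta=\varrho=0$. Then $\Sigma_{12}=0$, and $\Theta_5(v)-\gamma$ has the sign of

$$
Q_{12}N_{12}-(\Sigma_{11}+Q_{11})N_{22}.
$$

By (3.1) and integration by parts,

$$
N_{22}=\gamma\|x_v\|^2+\tfrac12x_v(0)^2,\qquad N_{12}=y_v(0)x_v(0)+\int x_v(\gamma y_v-\dot y_v)\,dt .
$$

Since $\|y_v\|_{\mathbb H^1}\le C\|v\|^2$, we get $|Q_{12}N_{12}|\le C\|v\|^4N_{22}$. So $\Theta_5(v)\le\gamma$ whenever $\|v\|^4\le\Sigma_{11}/C$, and the infimum is positive.

Now let $(\beta,\varrho)\ne(0,0)$. We have $\Theta(tv)=\theta+t^4\Psi(v)+o(t^4)$ as $t\to0$. It therefore suffices to find $v$ with $\Psi_5(v)>0$, that is, with $\Sigma_{12}N_{12}>\Sigma_{11}N_{22}$. We use (3.1) and Lemma 7.2. If $\Sigma_{12}\ne0$, choose $\rho_3$ large and of the same sign as $\Sigma_{12}$. If $\Sigma_{12}=0$, then $\beta\ne0$ by (2.1), and $N_{22}=\rho_2+\beta Q_{12}+\gamma Q_{22}$ can be made negative. $\square$

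# Appendix

## A A criterion for large deviations

The following is a form of the weak convergence method of [5, 7]. We use the terminology of Section 4.

**A.1 Proposition.** *Let $\Xi_T$ be $\mathcal F_T$-measurable random vectors in $\mathbb R^d$. Let $\Phi$ map a Hilbert space $\mathcal H$ into $\mathbb R^d$ and be bounded on bounded sets. Suppose that the following conditions hold.*

*(a) For every family of controls there are random $h_T\in\mathcal H$ with $\|h_T\|^2\le\|u\|^2+o_P(1)$ and $\Xi_T=\Phi(h_T)+o_P(1)$.*

*(b) For every pair $(x,r)$ in a dense subset of $\{(\Phi(h),\|h\|):h\in\mathcal H\}$, there is a family of controls with $\Xi_T=x+o_P(1)$ and $\|u\|=r+o_P(1)$.*

*Then $\Xi_T$ satisfies an LDP with speed $s$ and rate function $J_\Phi$.*

**Proof.** Let $\varphi$ be Lipschitz with $0\le\varphi\le k$, and put $\Lambda_T=-s^{-1}\log\mathbb Ee^{-s\varphi(\Xi_T)}$. For a rate function with compact level sets, the Laplace principle for bounded Lipschitz functions implies the LDP [7, Section 1.2]. So it suffices to show that $\Lambda_T$ converges to

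$$
\Lambda=\inf_x\{\varphi(x)+J_\Phi(x)\}=\inf_h\bigl\{\varphi(\Phi(h))+\tfrac12\|h\|^2\bigr\}.
$$

Jensen's inequality gives $\Lambda_T\le\mathbb E^u[\varphi(\Xi_T)+\frac12\|u\|^2]$ for every control. Hence (b) implies $\limsup\Lambda_T\le\Lambda$.

Let $\mathbb Q$ have density proportional to $e^{-s\varphi(\Xi_T)}$. For fixed $T$, its density process is bounded above and away from zero. By martingale representation, it is the stochastic exponential of $\sqrt s\int(u^*)^\top d\mathbf W$ for some $u^*$. Computing the relative entropy of $\mathbb Q$ gives

$$
\Lambda_T=\mathbb E_{\mathbb Q}\bigl[\varphi(\Xi_T)+\tfrac12\|u^*\|^2\bigr]\le k .
$$

Let $u$ be $u^*$ switched off when $\int_0^t|u^*|^2dr$ reaches a level $R$. The measures $\mathbb P^u$ and $\mathbb Q$ agree up to this stopping time, and it occurs before $T$ with probability at most $2k/R$. Therefore

$$
\mathbb E^u\bigl[\varphi(\Xi_T)+\tfrac12\|u\|^2\bigr]\le\Lambda_T+2k^2/R .
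$$

By (a), the non-negative random variable under the expectation is at least $\Lambda-o_P(1)$. Letting $T\to\infty$ and then $R\to\infty$ gives $\liminf\Lambda_T\ge\Lambda$. $\square$

## B A sharp integral inequality

The next lemma is a half-line version, with a boundary term, of a classical inequality of Sz.-Nagy [15]. For $\psi\in\mathbb H^1$ and $r\le1$ put

$$
\mathcal E(\psi)=\int_{\mathbb R_-}(\dot\psi+\psi)^2dt,\qquad \mathcal N_r(\psi)=4r\int_{\mathbb R_-}\psi^4dt+\psi(0)^4,\qquad k(r)=1-r+\frac{r^2}3 .
$$

**B.1 Lemma.** *We have $\mathcal E(\psi)^2\ge4k(r)\mathcal N_r(\psi)$, and the constant is best possible. For $r<1$, equality holds for $\psi_r(t)=\bigl(re^t+(1-r)e^{-t}\bigr)^{-1}$.*

**Proof.** We may assume $\mathcal N_r(\psi)>0$. The ratio $\mathcal E^2/(4\mathcal N_r)$ is unchanged when $\psi$ is multiplied by a non-zero constant, and it is at least $\mathcal E/2-\mathcal N_r/4$. So it suffices to find a multiple of $\psi$ for which $\mathcal E/2-\mathcal N_r/4\ge k(r)$.

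Write $y=\psi^2$ and $y_0=y(0)$. If $2r\max y\le1$, then

$$
\begin{aligned}
\frac{\mathcal E}2-\frac{\mathcal N_r}4&=\frac12\int\bigl(\dot\psi^2+\psi^2(1-2ry)\bigr)dt+\frac{y_0}2-\frac{y_0^2}4\\
&\ge\frac12\int|\dot y|\sqrt{1-2ry}\,dt+\frac{y_0}2-\frac{y_0^2}4 .
\end{aligned}\tag{B.1}
$$

*Case 1: $r\le\frac12$, and some multiple of $\psi$ satisfies $y_0=2(1-r)$ and $2r\max y\le1$.* This always happens for $r\le0$, because then $\mathcal N_r>0$ forces $y_0>0$. Since $y$ runs from $0$ to $y_0$, the right-hand side of (B.1) is at least

$$
\frac12\int_0^{2(1-r)}\sqrt{1-2rx}\,dx+r(1-r)=\Bigl(1-2r+\frac43r^2\Bigr)+r(1-r)=k(r).
$$

*Case 2: Case 1 does not hold.* Then $r>0$. Normalize $\psi$ so that $2r\max y=1$, and put $\tau=\sqrt{1-2ry_0}\in[0,1]$. Now $y$ runs from $0$ to $1/(2r)$ and then to $y_0$. So the right-hand side of (B.1) is at least

$$
\chi(\tau)=\frac{1+\tau^3}{6r}+\frac{1-\tau^2}{4r}-\frac{(1-\tau^2)^2}{16r^2}.
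$$

Direct calculation gives

$$
\chi'(\tau)=\frac{\tau(1-\tau)(1+\tau-2r)}{4r^2},\qquad \chi(2r-1)=k(r).
$$

If $r\ge\frac12$, the minimum of $\chi$ on $[0,1]$ is attained at $2r-1$. If $r<\frac12$, the failure of Case 1 implies $y_0<2(1-r)$, that is, $\tau>1-2r$. Then $\chi(\tau)\ge\chi(1-2r)\ge\chi(2r-1)$. This proves the inequality.

For $r<1$, the function $p=e^t\psi_r$ increases from $0$ to $1$. It satisfies

$$
\dot p=2(1-r)\psi_r^2,\qquad \psi_r^2=\frac{p(1-rp)}{1-r},\qquad \dot\psi_r+\psi_r=2(1-rp)\psi_r .
$$

Changing variables from $t$ to $p$ gives

$$
\mathcal E(\psi_r)=\frac{2k(r)}{1-r},\qquad \mathcal N_r(\psi_r)=\frac{k(r)}{(1-r)^2},
$$

so equality holds. Since $\mathcal N_1\ge\mathcal N_r$, letting $r\uparrow1$ shows that the constant is also best possible for $r=1$. $\square$
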